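# Higher-order asymptotics and inference for local polynomial estimators of time-varying parameters in nonlinear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial extremum estimators of time-varying parameters are known to be asymptotically normal. We strengthen this limit to an expansion of their distribution, with or without studentisation, that is uniform over convex sets. The objective function may be non-concave and the data discrete, and no Cramér or non-lattice condition is imposed. If $N$ is the local sample size, the error is $O(N^{-\gamma})$ for every $\gamma<\min\{\kappa+1/2,\,p/2-1\}$. Here $p$ is a moment index and $\kappa$ measures how smoothly the kernel vanishes, and neither bound can be raised. For martingale scores we obtain the optimal Berry–Esseen rate and coverage error bounds for Wald regions. We also show that serial dependence enters the second-order distribution of the $t$-statistic only through a shift. This leads to feasible one-sided confidence limits whose coverage error is nearly $1/N$. The conditions are verified for threshold autoregressions, ARCH models and Poisson autoregressions with covariates.

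## 1 Introduction

The parameters of econometric models often drift, and a common way to track them is to maximise a kernel-weighted likelihood around each date. Kristensen and Lee (2019), henceforth KL, study local polynomial estimators of this kind for general objective functions. Their main result, Theorem 2, establishes asymptotic normality and identifies the leading smoothing bias. It does not say how accurate the normal approximation is. Accuracy matters here, because with $n$ observations and bandwidth $b$ only about $N=nb$ of them are used at each date.

We answer this question in three steps. First, we expand the distribution of the estimator and of its sandwich-studentised version in powers of $N^{-1/2}$. The expansion holds for every polynomial degree and every bandwidth with $b\to0$ and $nb\to\infty$, including at the ends of the sample. Its range of error exponents is optimal, apart from the endpoint. Second, we deduce the Berry–Esseen rate $N^{-1/2}$, which is $n^{-2/5}$ for the local linear estimator at its usual bandwidth. Third, we compute the second-order term of the $t$-statistic and show how to estimate it. For the local linear estimator, this lowers the bound on the one-sided coverage error from $n^{-1/3}$ to $n^{-4/7+\epsilon}$, when each bound is optimised over $b$.

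Apart from KL, the closest paper is Karmakar, Richter and Wu (2022). It gives a Bahadur representation and a Gaussian coupling for local linear M-estimators. That coupling is uniform in time, and its relative error at $b\asymp n^{-1/5}$ is about $n^{-1/10}$. Further first-order theory is in Dahlhaus, Richter and Wu (2019), Bardet, Doukhan and Wintenberger (2022), and Gao, Liu and Peng (2026). We know of no higher-order distribution theory for these estimators.

Such theory exists in neighbouring problems. For dependent sums, see Götze and Hipp (1983), who use a conditional Cramér condition, and Jirak (2016). Hafouta and Williams (2026) give Berry–Esseen theorems and Edgeworth expansions for locally stationary Markov chains. Estimators of constant parameters are treated by Bhattacharya and Ghosh (1978), Lahiri (2010), and Hervé, Ledoux and Patilea (2012). Hall (1992) and Calonico, Cattaneo and Farrell (2018) study coverage errors of kernel estimators for independent data.

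Several ideas in our proofs come from earlier work. That unequal weights can smooth a lattice sum goes back at least to Albers, Bickel and van Zwet (1976). Our statistic is not a sum, however. It is an implicit function of many sums, whose joint covariance may be singular and some of which may have infinite variance. We approximate it by a polynomial, following Bhattacharya and Ghosh (1978). We then bound the characteristic function of that polynomial by conditioning on most of the innovations, in the spirit of Götze and Hipp (1983) and Bentkus, Götze and van Zwet (1997). The second-order formula uses a Bartlett identity for martingales (Mykland, 1994), and the confidence limits invert an expansion as in Hall (1983).

The stronger conclusions have a cost. Unlike KL, we assume geometric decay of dependence, and we need more derivatives and moments. On the other hand, we need no rate of local stationarity, and our main expansion does not require the score to be a martingale difference. As in KL, the date is fixed and the bandwidth is non-random.

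Section 2 describes the estimators, Section 3 contains the theory, and Section 4 applies it to specific models. Proofs are in the Appendix.

## 2 Framework

Let $\ell_{n,t}(\theta)$, $t=1,\dots,n$, be the contributions to an objective function, with $\theta\in\Theta\subset\mathbb R^{d_\theta}$. Write $s_{n,t}$ and $h_{n,t}$ for their gradient and Hessian. The parameter at date $t$ is $\theta(t/n)\in\Theta$. Fix $u\in[0,1]$, a degree $m\ge0$ and a kernel $K$, and put

$$N=nb,\quad \nu=N^{-1/2},\quad v_t=\frac{t/n-u}{b},\quad d(v)=(1,v,\dots,v^m/m!)',\quad D(v)=d(v)'\otimes I_{d_\theta}.$$

Let $K_t=K(v_t)$ and $D_t=D(v_t)$. Sums over $t$ run over $I=\{1\le t\le n:K_t>0\}$. In KL's rescaled form, the estimator $\hat\alpha$ is a measurable maximiser of

$$Q_n(\alpha)=\frac1N\sum_tK_t\,\ell_{n,t}(D_t\alpha)\quad\text{over}\quad\mathcal A=\{\alpha:D(v)\alpha\in\Theta\text{ for all }v\in\operatorname{supp}K\}.$$

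It estimates $\alpha_0=(\theta(u)',b\theta^{(1)}(u)',\dots,b^m\theta^{(m)}(u)')'$, and its blocks define $b^i\hat\theta^{(i)}(u)$. Let $\alpha^*=(\theta(u)',0,\dots,0)'$. The population counterpart of $\hat\alpha$ is the maximiser $\alpha_n$ of $\bar Q_n(\alpha)=\mathbb E[Q_n(\alpha)-Q_n(\alpha^*)]$.

The target is $A\theta^{(i)}(u)$, where $0\le i\le m$ and $A$ is a $k\times d_\theta$ matrix of rank $k$. Let $e_0,\dots,e_m$ be the unit vectors of $\mathbb R^{m+1}$, and define

$$\Pi=e_i'\otimes A,\qquad g_t(\alpha)=K_tD_t's_{n,t}(D_t\alpha),\qquad W(\alpha)=\frac1N\sum_tg_t(\alpha)g_t(\alpha)'.$$

With $\hat H=\partial^2Q_n(\hat\alpha)$ and $H_n=\mathbb E\,\partial^2Q_n(\alpha_n)$, the sandwich variance estimator and its population version are

$$\hat V=\Pi\hat H^{-1}W(\hat\alpha)\hat H^{-1}\Pi',\qquad V_n=\Pi H_n^{-1}\,\mathbb EW(\alpha_n)\,H_n^{-1}\Pi'.$$

We study

$$U_n=\sqrt N\,\Pi(\hat\alpha-\alpha_n),\qquad T_n(\lambda)=\hat V^{-1/2}(U_n+\lambda),\quad\lambda\in\mathbb R^k.$$

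Statistics are set to zero when an inverse does not exist. The scaled bias is $\lambda_n=\sqrt N\,\Pi(\alpha_n-\alpha_0)$, so the usual studentised statistic is

$$T_n=T_n(\lambda_n)=\sqrt{nb^{2i+1}}\;\hat V^{-1/2}A\{\hat\theta^{(i)}(u)-\theta^{(i)}(u)\}.$$

The following three models are KL's leading examples. In each, $X_{n,t}$ is a vector of covariates.

**Example 1 (threshold autoregression).** Let $x_{n,t}$ collect a constant, the positive and negative parts of $Y_{n,t-1},\dots,Y_{n,t-q}$, and $X_{n,t-1}$. The model is $Y_{n,t}=\theta(t/n)'x_{n,t}+\varepsilon_t$ with $\mathbb E\varepsilon_t=0$, and $\ell_{n,t}(\theta)=-(Y_{n,t}-\theta'x_{n,t})^2$.

**Example 2 (ARCH).** Let $x_{n,t}=(1,Y_{n,t-1},\dots,Y_{n,t-q},X_{n,t-1}')'\ge0$. The model is $Y_{n,t}=\theta(t/n)'x_{n,t}\,\varepsilon_t^2$ with $\mathbb E\varepsilon_t^2=1$, and $\ell_{n,t}(\theta)=-Y_{n,t}/\theta'x_{n,t}-\log\theta'x_{n,t}$.

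**Example 3 (Poisson autoregression).** With $x_{n,t}$ as in Example 2, $Y_{n,t}$ is conditionally Poisson with mean $\theta(t/n)'x_{n,t}$, and $\ell_{n,t}(\theta)=Y_{n,t}\log\theta'x_{n,t}-\theta'x_{n,t}$.

## 3 Asymptotic theory

Throughout, $b\to0$ and $N\to\infty$. Fix a target exponent $\gamma>0$ and let $r=\lfloor2\gamma\rfloor$. Integrals in $v$ are over $\mathcal V$, which is $\mathbb R$ if $0<u<1$, $(0,\infty)$ if $u=0$, and $(-\infty,0)$ if $u=1$.

**Assumption 1.** The kernel $K\ge0$ has compact support and $\int K>0$. For some integer $\kappa\ge1$, $K^{1/\kappa}$ is Lipschitz on $\mathbb R$.

**Assumption 2.** $\Theta$ is compact and convex, and $\ell_{n,t}$ is $r+4$ times continuously differentiable. Let $F_{n,t}$ be the supremum over $\Theta$ of the norm of the vector of its derivatives of orders $1,\dots,r+4$. Then $\sup_{n,t}\mathbb EF_{n,t}^p<\infty$ for some $p>2$.

**Assumption 3.** For an i.i.d. sequence $(\xi_t)$, $\ell_{n,t}$ is measurable with respect to $\mathcal F_t=\sigma(\xi_t,\xi_{t-1},\dots)$. Let $G_{n,t}(\theta)$ be the vector of its derivatives of orders $1,\dots,r+3$. For some $\rho<1$ and all $n,t,\theta$ and $l\ge1$,

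$$\mathbb E\big|G_{n,t}(\theta)-\mathbb E[G_{n,t}(\theta)\mid\xi_t,\dots,\xi_{t-l+1}]\big|\le C\rho^l.\tag{1}$$

**Assumption 4.** There is a stationary sequence $\ell_t^*(\theta)=\ell^*(\xi_t,\xi_{t-1},\dots;\theta)$ that satisfies Assumption 2 and has the following properties.

(i) For each $\theta$, $s_{n,t}(\theta)-s_t^*(\theta)$ and $h_{n,t}(\theta)-h_t^*(\theta)$ tend to zero in probability whenever $t\to\infty$ and $t/n\to u$.

(ii) $\theta(u)$ is interior to $\Theta$ and uniquely maximises $\mathbb E[\ell_t^*(\theta)-\ell_t^*(\theta(u))]$.

(iii) At $\theta(u)$, the matrices $H(u)=\mathbb Eh_t^*$ and $\Lambda(u)=\sum_{l\in\mathbb Z}\operatorname{Cov}(s_0^*,s_l^*)$ are non-singular.

With $\kappa=1$, Assumption 1 is KL's kernel condition and covers the Epanechnikov and triangular kernels. The biweight has $\kappa=2$, and the kernel proportional to $\exp\{-1/(1-v^2)\}$ on $(-1,1)$ satisfies the assumption for every $\kappa$. Condition (1) is geometric near-epoch dependence in $L_1$. None of the assumptions requires the data to have a density.

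Define $\mathbb K=\int Kdd'$, $\pi(v)=e_i'\mathbb K^{-1}d(v)$, and the equivalent kernel $K^*=K\pi$. The linear part of $U_n$ and its variance are

$$L_n=-\nu\,\Pi H_n^{-1}\sum_tg_t(\alpha_n),\qquad\Sigma_n=\operatorname{Var}L_n.$$

With $\Omega(u)=\operatorname{Var}s_t^*(\theta(u))$, we show in Lemma A.3 that

$$\Sigma_n\to\Big(\int K^{*2}\Big)AH(u)^{-1}\Lambda(u)H(u)^{-1}A',\qquad V_n\to\Big(\int K^{*2}\Big)AH(u)^{-1}\Omega(u)H(u)^{-1}A'.\tag{2}$$

Let $\phi_\Sigma$ denote the centred normal density with covariance $\Sigma$.

**Theorem 1.** *Let Assumptions 1–4 hold with*

$$\gamma<\min\{\kappa+1/2,\ p/2-1\}.$$

*Let $S_n$ be either $U_n$ or $V_n^{1/2}T_n(\lambda)-\lambda$. There are polynomials $P_{n,j}(x,\lambda)$, with degrees and coefficients bounded in $n$, such that*

$$\sup_{\mathcal C}\Big|\mathbb P(S_n\in\mathcal C)-\int_{\mathcal C}\Big\{1+\sum_{j=1}^rN^{-j/2}P_{n,j}(x,\lambda)\Big\}\phi_{\Sigma_n}(x)\,dx\Big|=O(N^{-\gamma}).\tag{3}$$

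*The supremum is over convex Borel sets in $\mathbb R^k$, and the bound is uniform for $\lambda$ in bounded sets. Moreover, $P_{n,j}(-x,-\lambda)=(-1)^jP_{n,j}(x,\lambda)$.*

Thus, for a smooth objective function with $p\ge5$, every kernel admitted by KL gives two correction terms and an error $O(N^{-3/2+\epsilon})$. If all moments exist and the kernel satisfies Assumption 1 for every $\kappa$, the expansion holds to all orders.

### 3.1 Bias and confidence regions

For inference on the curve itself we add, as KL do, smoothness of the curve and a martingale condition.

**Assumption 5.** $\theta(\cdot)$ is $m+1$ times continuously differentiable near $u$, and $\mathbb E[s_{n,t}(\theta(t/n))\mid\mathcal F_{t-1}]=0$.

Let $\mathcal N$ be a standard normal vector in $\mathbb R^k$.

**Theorem 2.** *Let Assumptions 1–5 hold.*

*(i) We have $\Sigma_n=V_n+O(b^{m+1})$ and*

$$\lambda_n=\sqrt N\,b^{m+1}\Big\{\frac{A\theta^{(m+1)}(u)}{(m+1)!}\int v^{m+1}K^*(v)\,dv+o(1)\Big\}.$$

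*(ii) If $r\ge1$, $p>3$ and $nb^{2m+3}=O(1)$, then, uniformly over convex $\mathcal C$,*

$$\mathbb P(T_n\in\mathcal C)=\mathbb P(\mathcal N+V_n^{-1/2}\lambda_n\in\mathcal C)+O(N^{-1/2}).$$

*(iii) If $r\ge2$, $p>4$ and $nb^{2m+3}=O(1)$, then, uniformly over convex $\mathcal C=-\mathcal C$,*

$$\mathbb P(T_n\in\mathcal C)=\mathbb P(\mathcal N\in\mathcal C)+O\Big(\frac1{nb}+nb^{2m+3}\Big).$$

When $nb^{2m+3}=O(1)$, part (i) and the leading term of (3) give KL's limit law for $\hat\theta^{(i)}(u)$. Part (iii) applies to two-sided intervals and Wald ellipsoids. Its bound is smallest at $b\asymp n^{-1/(m+2)}$, where it equals $n^{-(m+1)/(m+2)}$.

For one-sided limits the term of order $N^{-1/2}$ does not cancel, so we now compute it. Let $k=1$ and $M=\lceil\log^2N\rceil$, and write $\langle y_t\rangle=N^{-1}\sum_t\mathbb Ey_t$. Put $f_t=-H_n^{-1}g_t(\alpha_n)$. Let $\psi_t$, $\dot\psi_t$ and $\ddot\psi_t$ be the value, gradient and Hessian of $\alpha\mapsto-\Pi H_n^{-1}g_t(\alpha)$ at $\alpha_n$. All of these are zero for $t\notin I$. Define

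$$\tau^2=V_n,\qquad\varpi=\langle\psi_tf_t\rangle,\qquad J=\langle\ddot\psi_t\rangle,\qquad\Gamma=\sum_{l=0}^M\langle\dot\psi_tf_{t-l}'\rangle,$$

$$a_n=\sum_{l=0}^M\langle\psi_t^2\psi_{t-l}\rangle+2\varpi'\big\{\Gamma\Pi'+J\varpi+\langle\psi_t\dot\psi_t\rangle\big\},$$

and

$$\mu_n=\frac{\operatorname{tr}\Gamma+\frac12\operatorname{tr}(J\langle f_tf_t'\rangle)}{\tau}-\frac{a_n}{2\tau^3},\qquad\varsigma_n=-\frac{2\langle\psi_t^3\rangle+3\varpi'J\varpi+6\varpi'\langle\psi_t\dot\psi_t\rangle}{\tau^3}.$$

Set $\chi_n(x)=\mu_n+\varsigma_n(x^2-1)/6$. Its sample version $\hat\chi_n$ uses $\hat\alpha$ and $\hat H$ in place of $\alpha_n$ and $H_n$ and omits all expectations. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Theorem 3.** *Let Assumptions 1–5 hold with $1/2<\gamma<1$ and $p>2\gamma+2$, and let $nb^{2m+3}=O(1)$.*

*(i) Uniformly in $x$,*

$$\mathbb P(T_n\le x)=\Phi(x)-N^{-1/2}\chi_n(x)\phi(x)+O(N^{-\gamma}+\sqrt N\,b^{m+1}).$$

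*(ii) If also $p\ge6$ and $\gamma<3(p-2)/(2p+6)$, then for each $x$,*

$$\mathbb P\{T_n\le x+N^{-1/2}\hat\chi_n(x)\}=\Phi(x)+O(N^{-\gamma}+\sqrt N\,b^{m+1}).$$

The skewness coefficient $\varsigma_n$ contains no lagged moments. It takes the value it would have if the $\ell_{n,t}$ were independent with the same marginal laws. To this order, dependence only changes the shift $\mu_n$. Part (i) also shows that the rate in Theorem 2(ii) cannot be improved in general.

Part (ii) requires no model for the errors or the covariates. If $p\ge12$, it holds for every $\gamma\in(1/2,1)$, and $b\asymp n^{-3/(2m+5)}$ gives a coverage error of $O(n^{-(2m+2)/(2m+5)+\epsilon})$. Without the correction, the bound is $N^{-1/2}+\sqrt Nb^{m+1}$, which is at best of order $n^{-(m+1)/(2m+4)}$.

### 3.2 Discrete-valued and heavy-tailed time series

Both restrictions on $\gamma$ in Theorem 1 are needed. The first reflects discreteness and the second heavy tails.

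**Theorem 4.** *Let $m=0$, $u=1$, $b=\lfloor\sqrt n\rfloor/n$ and $K(v)\propto(1-|v|)_+^\kappa$. Let $\Theta=[0,2]$, $A=1$ and $\ell_{n,t}(\theta)=-(Y_t-\theta)^2$, where the $Y_t$ are i.i.d. with mean one.*

*(i) If $Y_t$ is Poisson, Assumptions 1–5 hold for all $p$ and $r$, but (3) fails for $U_n$ whenever $\gamma>\kappa+1/2$.*

*(ii) For each $p>2$ there is a law of $Y_t$ for which Assumptions 1–5 hold for all $r$, but (3) fails for $U_n$ whenever $\gamma>p/2-1$.*

We do not settle the case of equality.

### 3.3 Behaviour at the boundary

Theorems 1–3 include $u=0$ and $u=1$, with the same rates. Only the domain $\mathcal V$ of the kernel integrals changes, and $\hat V$ and $\hat\chi_n$ need no adjustment. The proof uses one edge of the estimation window at which $K$ vanishes and $\pi$ does not. Lemma A.2 shows that such an edge exists even when the window is one-sided.

## 4 Applications

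### 4.1 Markov models with covariates

Call an adapted array $Z_{n,t}$ *regular* if it is bounded in $L_1$, satisfies (1) in place of $G_{n,t}$, and has an integrable approximation $Z_t^*=Z^*(\xi_t,\xi_{t-1},\dots)$ with $\mathbb E|Z_{n,t}-Z_t^*|\to0$ as $t\to\infty$ and $t/n\to u$. Consider

$$Y_{n,t}=\mathcal M(Y_{n,t-1},\dots,Y_{n,t-q},X_{n,t-1},\xi_t;\theta(t/n)).$$

Initial values are fixed, and $X_{n,t}$ takes values in a closed convex set.

**Lemma 1.** *Let $X_{n,t}$ be regular, and let $\theta(\cdot)$ be bounded and continuous at $u$. Suppose that $\mathbb E|\mathcal M(y_0,x_0,\xi_t;\theta(u))|<\infty$ for some $(y_0,x_0)$, and that for all arguments*

$$\mathbb E|\mathcal M(y,x,\xi_t;\theta(v))-\mathcal M(\bar y,\bar x,\xi_t;\theta(v))|\le\sum_{j=1}^qa_j(v)|y_j-\bar y_j|+C|x-\bar x|,$$

$$\mathbb E|\mathcal M(y,x,\xi_t;\theta(v))-\mathcal M(y,x,\xi_t;\theta(u))|\le C(1+|y|+|x|)\,|\theta(v)-\theta(u)|,$$

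*where $a_j\ge0$ and $\sup_v\sum_ja_j(v)<1$. Then $Y_{n,t}$ is regular.*

Taking $\theta(v)=v$ shows that covariates generated by such a recursion are themselves regular.

### 4.2 Specific examples

In Examples 1 and 2, let $\varepsilon_t$ be a component of $\xi_t$. In Example 3, let $\xi_t$ contain a unit-rate Poisson process, whose value at the conditional mean is $Y_{n,t}$. Let $a_j(v)$ be the coefficient of the $j$th lag; in Example 1, take the larger modulus of its two coefficients.

**Corollary 1.** *Let $X_{n,t}$ be regular and $\sup_v\sum_ja_j(v)<1$. Let $\Theta$ be compact and convex, and contained in $(0,\infty)^{d_\theta}$ in Examples 2 and 3. Suppose that $\theta(\cdot)$ is $m+1$ times continuously differentiable, that $\theta(u)$ is interior, and that the entries of the stationary regressor $x_t^*$ are linearly independent. For some $p>2$, assume:*

- *in Example 1, $\operatorname{Var}\varepsilon_t>0$ and $\mathbb E|\varepsilon_t|^{2p}+\sup_{n,t}\mathbb E|X_{n,t}|^{2p}<\infty$;*
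- *in Example 2, $\operatorname{Var}\varepsilon_t^2>0$ and $\mathbb E|\varepsilon_t|^{2p}<\infty$;*
- *in Example 3, $\sup_{n,t}\mathbb E|X_{n,t}|^p<\infty$.*

*Then Assumptions 2–5 hold with this $p$ and every $r$.*

The restrictions on the lag coefficients are those of KL. For a Poisson autoregression without covariates, every $p$ is allowed, so only the kernel limits the order of the expansion.

## A Appendix

### A.1 Auxiliary results

The conditions of Theorem 1 hold throughout this subsection, and we often drop the index $n$. Fix $\gamma'$ with

$$\gamma<\gamma'<\min\{\kappa+1/2,\ p/2-1,\ (r+1)/2\}.$$

Put $M=\lceil\log^2N\rceil$, $B=N^{(1+\gamma')/p}$ and $\eta=1/2-(1+\gamma')/p>0$. Then $r+2<p$, and

$$\nu B=N^{-\eta},\qquad N\nu^{\mathsf D}B^{\mathsf D-p}\le N^{-\gamma'}\quad\text{for all }\mathsf D\ge0.\tag{A.1}$$

A small number $\zeta\in(0,\eta/4)$ will be chosen last. In exponents written $c\zeta$, the constant $c$ does not depend on $\zeta$. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$, and an event is negligible if its probability is. "With high probability" means outside an event of probability $O(N^{-\gamma})$. By (A.1), the event $\mathcal E=\{\max_{t\in I}F_t\le B\}$ has high probability.

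Let $G_t=G_t(\vartheta_t)$ for non-random points $\vartheta_t\in\Theta$. Let $\tilde G_t$ be the projection of $\mathbb E[G_t\mid\xi_t,\dots,\xi_{t-M+1}]$ onto the centred ball of radius $B$. *Sums of degree one and two* are, respectively,

$$\nu\sum_t(c_t'G_t-\mathbb Ec_t'G_t),\qquad\nu^2\sum_t(G_t'C_tG_t-\mathbb EG_t'C_tG_t),$$

with non-random coefficients satisfying $|c_t|,|C_t|\le CK_t$. A tilde means that $\tilde G_t$ replaces $G_t$ everywhere. The next lemma is uniform in the points $\vartheta_t$ and in the coefficients.

**Lemma A.1.** *Let $X,X_1,\dots,X_l$ be such sums, with $l\ge2$, and let $\mathsf D$ be the total degree of $X_1,\dots,X_l$.*

*(i) On $\mathcal E$, outside a negligible event, $|X-\tilde X|\le CN^{-\gamma'}$.*

*(ii) For every $q$, $\|\tilde X\|_q\le C_qM$ in degree one and $\|\tilde X\|_q\le C_qMN^{-\eta}$ in degree two.*

*(iii) Fix $l$. If $\mathsf D\le r+2$, then $\operatorname{cum}(X_1,\dots,X_l)=O(\nu^{\mathsf D-2})$, and adding tildes changes this cumulant by $O(M^lN^{-\gamma'})$. If $\mathsf D\ge r+3$, then $\operatorname{cum}(\tilde X_1,\dots,\tilde X_l)=O(M^lN^{-\gamma'})$.*

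*(iv) For all $l$, $|\operatorname{cum}(\tilde X_1,\dots,\tilde X_l)|\le N\,l!\,(CMN^{-\eta})^l$, with $C$ independent of $l$.*

**Proof.** By interpolation, (1) holds in $L_q$ for each $1\le q<p$, with a different $\rho<1$. Projection is 1-Lipschitz, so $\|G_t-\tilde G_t\|_q\le CB^{1-p/q}$. Also $\|\tilde G_t\|_p\le C$. Take $q=p/(p-\mathsf D+1)$ in Hölder's inequality. For a product of $\mathsf D\le r+2$ coordinates at any dates, this gives

$$\Big|\mathbb E\prod G-\mathbb E\prod\tilde G\Big|\le CB^{\mathsf D-p}.\tag{A.2}$$

(i) On $\mathcal E$ the projection fixes $G_t$, so $1_{\mathcal E}\sum_t|G_t-\tilde G_t|$ has negligible mean. Markov's inequality handles the random parts. The centring constants differ by $O(N^{-\gamma'})$, by (A.1) and (A.2).

(ii) Consider $\tilde X$ in degree one and $N^\eta\tilde X$ in degree two. Before centring, the $t$th summand is bounded by

$$C\nu K_t|\tilde G_t|\le CN^{-\eta}.\tag{A.3}$$

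The variances therefore have a bounded sum. Split the dates into residue classes modulo $M$, within which the summands are independent, and apply Rosenthal's inequality to each class.

(iii) Expand the cumulant over $l$-tuples of dates. Suppose the largest gap between consecutive ordered dates is $g\ge1$. Replace each $G_t$ after this gap by its conditional expectation given the latest $g$ innovations. The cumulant of the summands then vanishes by independence. By Hölder's inequality it was $O(\nu^{\mathsf D}\rho_1^g)$ before the replacement, for some $\rho_1<1$, provided $\mathsf D\le r+2$. This bound also holds for $g=0$. There are $O(N(g+1)^{l-1})$ tuples with largest gap $g$, which proves the first claim.

Tuples with $g\ge M$ contribute a negligible amount without tildes and zero with tildes. For the other $O(NM^{l-1})$ tuples, apply (A.2) and (A.1). If $\mathsf D\ge r+3$, each of these tuples contributes at most $C\nu^{\mathsf D}B^{(\mathsf D-p)_+}$ to the truncated cumulant. Then use $N\nu^{\mathsf D}\le N^{-\gamma'}$ if $\mathsf D\le p$, and (A.1) otherwise.

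(iv) We use the following bound of Féray, Méliot and Nikeghbali (2016, Chapter 9). If $n_0$ variables are bounded by $\beta$ and have a dependency graph of maximal degree $\Delta$, the $l$th cumulant of their sum has modulus at most $2^{l-1}l^{l-2}n_0(\Delta+1)^{l-1}\beta^l$. Here $n_0\le CN$, $\Delta+1\le2M$ and $\beta\le CN^{-\eta}$. Polarisation extends the bound to joint cumulants at the cost of a factor $l^l/l!\le e^l$. ∎

**Lemma A.2.** *There are $w_0,c>0$ and a compact subset of $\mathcal V$ with the following property. For every $w\in(0,w_0]$, the set contains an interval of length $cw^{1/\kappa}$ on which $|\pi|\ge c$ and $cw\le K\le w/c$.*

**Proof.** Let $[v_-,v_+]$ be the smallest closed interval containing $\{v\in\mathcal V:K(v)>0\}$. We first find an endpoint at which $K=0$ and $\pi\ne0$.

For polynomials $f$ of degree at most $m$, we have $\int K\pi f=f^{(i)}(0)$. In particular $\pi\not\equiv0$. Let $\omega(v)=\sum_j\omega_jv^j$ be the product of the factors $v-x$ over the sign changes $x$ of $\pi$ in $(v_-,v_+)$. Suppose $\varrho\not\equiv0$ is a polynomial that is non-negative on this interval, with $\deg(\omega\varrho)\le m$. Then $\int K\pi\omega\varrho\ne0$, so the coefficient of $v^i$ in $\omega\varrho$ is non-zero. Taking $\varrho=1$ gives $\omega_i\ne0$.

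Let $0<u<1$ and suppose $\deg\omega\le m-2$. For $\varrho=(v-x)^2$ the coefficient is $\omega_ix^2-2\omega_{i-1}x+\omega_{i-2}$, where $\omega_{-1}=\omega_{-2}=0$. Since $\omega$ has only real roots, Newton's inequalities give $\omega_{i-1}^2\ge\omega_i\omega_{i-2}$. The coefficient therefore vanishes for some real $x$, a contradiction. Hence $\pi$ has at least $m-1$ interior zeros and cannot vanish at both endpoints. The kernel vanishes at both.

Let $u=0$ and suppose $\deg\omega\le m-1$. The roots of $\omega$ are positive, so its coefficients alternate in sign. Then $\varrho=|\omega_{i-1}|+|\omega_i|v$ gives a zero coefficient, again a contradiction. Hence $\pi(v_+)\ne0$, while $K(v_+)=0$. The case $u=1$ follows by reflection.

Say the endpoint found is $v_+$. Choose $v_0<v_+$ in $\mathcal V$ such that $w_0=K(v_0)>0$ and $\pi$ has no zero in $[v_0,v_+]$. For $w\le w_0$, some $v\in[v_0,v_+)$ has $K(v)=w$. By the Lipschitz condition, $K^{1/\kappa}$ lies between $w^{1/\kappa}/2$ and $3w^{1/\kappa}/2$ on $[v,v+cw^{1/\kappa}]$. This interval lies in $[v_0,v_+]$, because $K$ is positive on it. ∎

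From now on $\vartheta_t=D_t\alpha_n$, unless stated otherwise. Let $\mathbf Z$ collect the entries of $\sqrt N\{\partial^jQ_n(\alpha_n)-\mathbb E\partial^jQ_n(\alpha_n)\}$ for $1\le j\le r+3$. Let $\mathbf Y$ collect those of $\partial^jW(\alpha_n)-\mathbb E\partial^jW(\alpha_n)$ for $0\le j\le r+2$. These are sums of degree one and two, respectively.

**Lemma A.3.** *We have $\alpha_n\to\alpha^*$ and $H_n\to\mathbb K\otimes H(u)$, and (2) holds with non-singular limits. With high probability, $|\hat\alpha-\alpha_n|\le C\nu N^\zeta$ and*

$$|S_n-\tilde S|\le CN^{-\gamma'+c\zeta},\qquad\tilde S=\tilde L_n+R.$$

*Each coordinate of $R$ is a linear combination, with bounded coefficients, of a fixed finite set of monomials*

$$\nu^e\lambda^{\beta_0}\tilde{\mathbf Z}^{\beta_1}\tilde{\mathbf Y}^{\beta_2},\qquad e=|\beta_0|+|\beta_1|-1\ge0,\qquad e+|\beta_2|\ge1.\tag{A.4}$$

*In particular, $N^\eta R$ is a polynomial in $\mathbf X=(\tilde{\mathbf Z},N^\eta\tilde{\mathbf Y})$ with bounded coefficients and a degree that depends on neither $n$ nor $\zeta$.*

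**Proof.** *Population quantities.* By Assumption 2, the convergence in Assumption 4(i) holds in $L_2$ and uniformly in $\theta$. It is uniform over $t\in I$ with $t\ge\sqrt N$, and the remaining dates have vanishing total weight. Hence $\bar Q_n$ and its first two derivatives converge uniformly on the compact convex set $\mathcal A$ to

$$\bar Q(\alpha)=\int K(v)\,\mathbb E[\ell_t^*(D(v)\alpha)-\ell_t^*(\theta(u))]\,dv$$

and its derivatives. If $\alpha\ne\alpha^*$, then $D(v)\alpha=\theta(u)$ for only finitely many $v$. Thus the interior point $\alpha^*$ is the unique maximiser of $\bar Q$, and the Hessian there is the negative definite matrix $\mathbb K\otimes H(u)$. It follows that $\alpha_n\to\alpha^*$ and $H_n\to\mathbb K\otimes H(u)$. For large $n$, $\alpha_n$ is unique and $\mathbb E\partial Q_n(\alpha_n)=0$.

By $L_1$ convergence, $s_t^*$ inherits (1). Score covariances decay geometrically, as in the proof of Lemma A.1(iii). Convergence at each fixed lag and dominated convergence now give (2). The matrix $\Omega(u)$ is non-singular, since $a's_t^*=0$ almost surely would imply $\Lambda(u)a=0$.

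*Localisation.* Apply Lemma A.1(i)–(ii) at each point of an $N^{-1}$-net of $\mathcal A$ of polynomial size. On $\mathcal E$, outside a negligible event, the first two derivatives of $Q_n-\bar Q_n$ are $O(\nu N^\zeta)$ on the net. They are $CB$-Lipschitz on $\mathcal E$, so the bound extends to $\mathcal A$. Consequently $Q_n-Q_n(\alpha^*)$ is uniformly close to $\bar Q$. Therefore $\hat\alpha$ lies inside a small fixed ball around $\alpha^*$ on which $Q_n$ is uniformly strongly concave. It solves the first-order condition, and

$$|\hat\alpha-\alpha_n|\le C|\partial Q_n(\alpha_n)|\le C\nu N^\zeta.$$

*Expansion.* For symmetric arrays $x=(x_1,\dots,x_{r+3})$, define

$$\Psi(\Delta,x)=\sum_{j=1}^{r+3}\frac{\{\mathbb E\partial^jQ_n(\alpha_n)+x_j\}[\Delta^{\otimes(j-1)}]}{(j-1)!}.$$

Its coefficients are bounded, $\Psi(0,0)=0$, and $\partial_\Delta\Psi(0,0)=H_n$ has a bounded inverse. The implicit function theorem gives a solution $\Delta(x)$ of $\Psi=0$ on a fixed neighbourhood of zero, with derivatives of each order bounded uniformly in $n$.

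With high probability, $|\mathbf Z|\le N^\zeta$ and $|\mathbf Y|\le N^{\zeta-\eta}+CN^{-\gamma'}$. Taylor's formula gives $\Psi(\hat\alpha-\alpha_n,\nu\mathbf Z)=O(B|\hat\alpha-\alpha_n|^{r+3})$. Since $B\le\nu^{-1}$,

$$\hat\alpha-\alpha_n=\Delta(\nu\mathbf Z)+O(\nu^{r+2}N^{c\zeta}).$$

Expand $\hat H$ to order $r+1$ and $W(\hat\alpha)$ to order $r+2$ around $\alpha_n$. The remainders are $O(B|\hat\alpha-\alpha_n|^{r+2})$ and $O(B^2|\hat\alpha-\alpha_n|^{r+3})$, and both are $O(\nu^{r+1}N^{c\zeta})$. Hence

$$V_n^{1/2}\hat V^{-1/2}=\mathcal G(\nu\mathbf Z,\mathbf Y)+O(\nu^{r+1}N^{c\zeta}),$$

where $\mathcal G(0,0)=I_k$ and $\mathcal G$ has uniformly bounded derivatives of each order near zero. Taking $\mathcal G\equiv I_k$ when $S_n=U_n$, we obtain

$$S_n=\mathcal G(\nu\mathbf Z,\mathbf Y)\{\nu^{-1}\Pi\Delta(\nu\mathbf Z)+\lambda\}-\lambda+O(N^{-\gamma'+c\zeta}).$$

By Lemma A.1(i), adding tildes preserves the error bound. With high probability, $|\nu\tilde{\mathbf Z}|+|\tilde{\mathbf Y}|\le N^{-\eta/2}$. We may therefore replace $\mathcal G$ and $\Delta$ by their Taylor polynomials of any fixed degree exceeding $2(\gamma'+1)/\eta$. Multiplying out produces monomials with $e=|\beta_0|+|\beta_1|-1\ge0$. Those with $e+|\beta_2|=0$ sum to $\tilde L_n+\lambda$, and the others form $R$. ∎

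**Lemma A.4.** *For small $\zeta$, $\mathbb E\exp(\mathrm iz'\tilde S)$ is negligible, uniformly over $N^\zeta\le|z|\le N^{\gamma'}$ and bounded $\lambda$.*

**Proof.** *Choice of dates.* Put

$$a=z/|z|,\qquad w=\min\{w_0,N^{1/2-\zeta}/|z|\},\qquad x=\nu w|z|\le N^{-\zeta},\qquad j_0=\lceil N^\zeta/x^2\rceil.$$

The interval in Lemma A.2 corresponds to a run of order $Nw^{1/\kappa}$ consecutive dates. If $w=w_0$, then $j_0\le CN^{1-\zeta}$. Otherwise $j_0\le2N^{3\zeta}$ and $Nw^{1/\kappa}\ge N^{(\kappa+1/2-\gamma'-\zeta)/\kappa}$. In both cases $Mj_0=o(Nw^{1/\kappa})$ for small $\zeta$. We can thus choose dates $t_1,\dots,t_{j_0}$ in the run, at least $2M$ from each other and from its ends.

Generate $\xi_{t_j}$ by using an independent fair sign $\sigma_j$ to select one of two independent copies $\xi_j^+,\xi_j^-$. Let $\mathcal H$ be generated by these pairs and all other innovations. Each summand of $\mathbf X$ involves at most one chosen date. Hence

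$$\mathbf X=\mathbf X_0+\nu w\sum_j\sigma_j\mathbf d_j,\qquad z'\tilde L_n=L_0+x\sum_j\sigma_jy_j,$$

where $\mathbf X_0,L_0,\mathbf d_j,y_j$ are $\mathcal H$-measurable and $|y_j|\le C|\mathbf d_j|$. The pairs $(\mathbf d_j,y_j)$ depend on disjoint sets of innovations, so they are independent. By (A.3), $\|\mathbf d_j\|_p\le CM$.

*Non-degeneracy.* We claim that $\mathbb Ey_j^2\ge c_0>0$. Write $t=t_j$, and let $\tilde s_t$ be the score coordinates of $\tilde G_t$. Then $2y_j$ is the difference between the values at $\xi_j^+$ and $\xi_j^-$ of

$$O=\sum_{l=0}^{M-1}k_l'\tilde s_{t+l},\qquad k_l=-w^{-1}K_{t+l}D_{t+l}H_n^{-1}\Pi'a.$$

Let $\mathcal P_t=\mathbb E[\,\cdot\mid\mathcal F_t]-\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The variable $\mathcal P_tO$ is the conditional expectation, given $\mathcal F_t$, of $O-\mathbb E[O\mid\xi_s,\,s\ne t]$. Therefore

$$2\,\mathbb Ey_j^2=\mathbb E\operatorname{Var}(O\mid\xi_s,\,s\ne t)\ge\|\mathcal P_tO\|_2^2.$$

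The $k_l$ are bounded. For fixed $l$ we have $k_l-k_0\to0$, because $K^{1/\kappa}$ is Lipschitz and $Nw^{1/\kappa}\to\infty$. Moreover,

$$k_0=-(K_t/w)\{\pi(v_t)H(u)^{-1}A'a+o(1)\}$$

is bounded away from zero, by Lemma A.2.

Removing the tildes changes $O$ by at most $CMB^{1-p/2}\to0$ in $L_2$. By (1), $\|\mathcal P_ts_{t+l}\|_2$ decays geometrically in $l$. For fixed $l$, the difference $s_{t+l}(D_{t+l}\alpha_n)-s_{t+l}^*(\theta(u))$ tends to zero in $L_2$. Thus, uniformly in $z$ and $j$,

$$\|\mathcal P_tO\|_2^2=\operatorname{Var}\Big(k_0'\sum_{l\ge0}\mathcal P_0s_l^*\Big)+o(1)=k_0'\Lambda(u)k_0+o(1).$$

The last equality follows from the orthogonal decomposition $s_t^*=\sum_{l\ge0}\mathcal P_{t-l}s_t^*$. This proves the claim.

*Conditioning.* Fix $c_1>p/(p-2)$. Call $j$ *good* if $y_j^2\ge c_0/4$ and $|\mathbf d_j|\le M^{c_1}$. We have

$$\mathbb E[y_j^2;\,|\mathbf d_j|>M^{c_1}]\le CM^{p-c_1(p-2)}\to0.$$

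Hence $\mathbb E[y_j^2;\,j\text{ good}]\ge c_0/2$, and so $\mathbb P(j\text{ good})\ge cM^{-2c_1}$. Since $j_0\ge N^{3\zeta}$, Chernoff's bound shows that at least $cj_0M^{-2c_1}$ indices are good, outside a negligible event.

Enlarge $\mathcal H$ to $\mathcal H'$ by revealing the signs at all indices that are not good. Let $\mathbf X_1=\mathbb E[\mathbf X\mid\mathcal H']$. By Jensen's inequality and Lemma A.1(ii), $|\mathbf X_1|\le N^\zeta$ outside a negligible event. From now on we condition on $\mathcal H'$ and exclude these two events.

*The nonlinear part.* We have $|z|(\mathbf X-\mathbf X_1)=x\sum_{j\text{ good}}\sigma_j\mathbf d_j$. By Khintchine's inequality, its conditional $L_q$ norm is at most $C_qx\sqrt{j_0}M^{c_1}\le C_qN^\zeta$. The last statement of Lemma A.3 then shows that

$$\varrho=z'\{R(\mathbf X)-R(\mathbf X_1)\}$$

has conditional $L_q$ norm at most $C_qN^{-\eta+c\zeta}$, with $c$ independent of $q$. For small $\zeta$, replacing $e^{\mathrm i\varrho}$ by $\sum_{l<q}(\mathrm i\varrho)^l/l!$ therefore costs $O(N^{-q\eta/2})$.

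This sum is a polynomial in the good signs. Its degree is at most $C_q$, and its coefficients have absolute sum at most $N^{C_q}$. Multiply one of its monomials by $\exp(\mathrm iz'\tilde L_n)$. The conditional expectation has modulus at most $\prod|\cos(xy_j)|$, where the product is over the good indices absent from the monomial. For good $j$, $x|y_j|\to0$ uniformly and $y_j^2\ge c_0/4$. The product is thus at most

$$C_q\exp(-cx^2j_0M^{-2c_1})\le C_q\exp(-cN^\zeta M^{-2c_1}),$$

which is negligible. Since $q$ is arbitrary, the lemma follows. ∎

**Lemma A.5.** *For small $\zeta$, uniformly over $|z|\le N^\zeta$ and bounded $\lambda$,*

$$\mathbb Ee^{\mathrm iz'\tilde S}=e^{-z'\Sigma_nz/2}\Big\{1+\sum_{j=1}^r\nu^j\hat P_j(\mathrm iz,\lambda)\Big\}+O(N^{-\gamma'+c\zeta}).$$

*The $\hat P_j$ are real polynomials with bounded degrees and coefficients, and $\hat P_j(-z,-\lambda)=(-1)^j\hat P_j(z,\lambda)$.*

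**Proof.** By Lemma A.1(ii), $\|z'R\|_q\le C_qN^{-\eta/2}$. Expanding $e^{\mathrm iz'R}$ to a fixed order above $2\gamma'/\eta$ leaves an error $O(N^{-\gamma'})$. It remains to evaluate finitely many expectations of the form

$$\mathbb E[X_1\cdots X_l\,e^{\mathrm iz'\tilde L_n}]=e^{c_\emptyset}\sum_{\mathcal Q}\prod_{E\in\mathcal Q}c_E.\tag{A.5}$$

Here the $X_a$ are entries of $(\tilde{\mathbf Z},\tilde{\mathbf Y})$, the sum is over partitions $\mathcal Q$ of $\{1,\dots,l\}$, and

$$c_E=\sum_{j\ge0}\frac{\mathrm i^j}{j!}\operatorname{cum}\big((X_a)_{a\in E},\underbrace{z'\tilde L_n,\dots,z'\tilde L_n}_{j}\big).$$

Cumulants of order zero and one are zero. To justify (A.5), note that by Lemma A.1(iv) the joint cumulant series converges on a polydisc of radius $cN^\eta/M$. By analytic continuation, its exponential is the joint moment generating function there. Differentiation gives (A.5).

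The same bound shows that the terms of $c_E$ beyond a fixed index, independent of $\zeta$, sum to $O(N^{-\gamma'})$. Apply Lemma A.1(iii) to the remaining terms. Up to $O(N^{-\gamma'+c\zeta})$, we may discard those of total degree $\mathsf D\ge r+3$ and remove the tildes from the others. Each retained term is $\nu^{\mathsf D-2}$ times a form of degree $j$ in $\mathrm iz$ with bounded real coefficients. In particular, $c_\emptyset$ becomes $-z'\Sigma_nz/2$ plus terms with positive powers of $\nu$. Expand the exponential of those terms, multiply out, and discard powers of $\nu$ above $r$. The error is again $O(N^{-\gamma'+c\zeta})$.

A cumulant of order at least two that contains $y$ entries of $\mathbf Y$ has $\mathsf D-2\ge y$. Each factor (A.4) therefore contributes at least $e+|\beta_2|\ge1$ powers of $\nu$, so the leading term is one.

For the parity, count the combined power of $\nu$, $z$ and $\lambda$ modulo two. A factor (A.4), together with its accompanying $z$, contributes $1+e+|\beta_0|\equiv|\beta_1|$. A cumulant contributes $\mathsf D-2+j$, which is congruent to the number of entries of $\mathbf Z$ in its block $E$. The two contributions have the same total, so the combined power is even. ∎

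### A.2 Proofs of results in Section 3

**Proof of Theorem 1.** Define $P_{n,j}$ by $P_{n,j}\phi_{\Sigma_n}=\hat P_j(-\nabla,\lambda)\phi_{\Sigma_n}$. Boundedness and parity follow from Lemma A.5 and (2). Let $\mathsf e_n$ be the integrand in (3), and put $S^\circ=\tilde S+N^{\zeta-\gamma'}\mathcal N$, with $\mathcal N$ independent of the innovations.

The characteristic function of $S^\circ$ and the Fourier transform of $\mathsf e_n$ differ by $O(N^{-\gamma'+c\zeta})$ in $L_1(\mathbb R^k)$. For $|z|\le N^\zeta$ this follows from Lemma A.5. For $N^\zeta\le|z|\le N^{\gamma'}$ it follows from Lemma A.4, and for larger $|z|$ from the Gaussian factors.

By Fourier inversion, the density of $S^\circ$ is uniformly within $O(N^{-\gamma'+c\zeta})$ of $\mathsf e_n$. Both have negligible absolute mass outside $\{|x|\le N^\zeta\}$; for $S^\circ$ this follows from Lemma A.1(ii). Now choose $\zeta$ small enough. The total variation distance is then $O(N^{-\gamma})$, and Lemma A.3 gives $|S_n-S^\circ|\le N^{-\gamma}$ with high probability. Hence

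$$\Big|\mathbb P(S_n\in\mathcal C)-\int_{\mathcal C}\mathsf e_n\Big|\le O(N^{-\gamma})+\int_{\operatorname{dist}(x,\partial\mathcal C)\le N^{-\gamma}}|\mathsf e_n(x)|\,dx.$$

The function $|\mathsf e_n|$ is bounded by a multiple of a fixed non-degenerate Gaussian density. Such a density gives mass $O(\epsilon)$ to the $\epsilon$-neighbourhood of the boundary of a convex set, uniformly over those sets (Bhattacharya and Ranga Rao, 1976, Corollary 3.2). This proves (3). ∎

**Proof of Theorem 2.** (i) The auxiliary lemmas apply with a sufficiently small $\gamma$. Write $\theta_t=\theta(t/n)$ and

$$\bar H_t=\int_0^1\mathbb Eh_t\big(\theta_t+x(D_t\alpha_n-\theta_t)\big)\,dx.$$

These matrices are bounded and tend to $H(u)$ uniformly over $t\in I$ with $t\ge\sqrt N$. Since $\mathbb Es_t(\theta_t)=0$ and $\mathbb E\partial Q_n(\alpha_n)=0$,

$$\alpha_n-\alpha_0=\Big(\frac1N\sum_tK_tD_t'\bar H_tD_t\Big)^{-1}\frac1N\sum_tK_tD_t'\bar H_t(\theta_t-D_t\alpha_0).$$

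Uniformly over $I$, we have $\theta_t-D_t\alpha_0=b^{m+1}\{v_t^{m+1}\theta^{(m+1)}(u)/(m+1)!+o(1)\}$. Riemann summation gives the formula for $\lambda_n$. With $\delta=b^{m+1}$, it also follows that $\max_{t\in I}|D_t\alpha_n-\theta_t|=O(\delta)$.

Let $L^\circ$ be $L_n$ with $s_t(\theta_t)$ in place of $s_t(D_t\alpha_n)$. Its summands are martingale differences, so $\operatorname{Var}L^\circ=V_n+O(\delta)$. By the integral form of the mean value theorem, each coordinate of $(L_n-L^\circ)/\delta$ is an average over $x\in[0,1]$ of sums of degree one. Lemma A.1(iii) gives $\|L_n-L^\circ\|_2=O(\delta)$, and hence $\Sigma_n=V_n+O(\delta)$.

(ii) The sequence $\lambda_n$ is bounded and $\delta=O(\nu)$. Apply Theorem 1 with $\gamma=1/2$ to the set $V_n^{1/2}\mathcal C-\lambda_n$. Replacing $\phi_{\Sigma_n}$ by $\phi_{V_n}$ costs $O(\delta)$.

(iii) Apply Theorem 1 with $\gamma=1$, and put $\mathcal C'=V_n^{1/2}\mathcal C$. The function $\lambda\mapsto\int_{\mathcal C'}\phi_{\Sigma_n}(x-\lambda)\,dx$ is even. By the parity property, $\lambda\mapsto\int_{\mathcal C'}P_{n,1}(x-\lambda,\lambda)\phi_{\Sigma_n}(x-\lambda)\,dx$ is odd. On bounded sets, both have first and second derivatives bounded uniformly in $n$ and $\mathcal C$. The total error is therefore

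$$O(|\lambda_n|^2+\nu|\lambda_n|+\nu^2+\delta)=O(N^{-1}+N\delta^2).\qquad∎$$

**Proof of Theorem 3.** (i) By Theorem 1, replacing $\lambda_n$ by zero costs $O(|\lambda_n|+N^{-\gamma})$. So take $\lambda=0$, and note that $r=1$. Define

$$\mathbf F=\nu\sum_tf_t,\qquad\Xi=\nu\sum_t(\dot\psi_t-\mathbb E\dot\psi_t),\qquad Y_0=\nu^2\sum_t(\psi_t^2-\mathbb E\psi_t^2).$$

Then $L_n=\Pi\mathbf F$. Solving $\Psi=0$ to second order shows that the quadratic part of $U_n$ is $\nu(\Xi'\mathbf F+\frac12\mathbf F'J\mathbf F)$.

Next, $\hat V=N^{-1}\sum_t\{\Pi\hat H^{-1}g_t(\hat\alpha)\}^2$. The linearisation of $-\Pi\hat H^{-1}g_t(\hat\alpha)$ is $\psi_t+\nu\dot\psi_t'\mathbf F+\nu(\Xi+J\mathbf F)'f_t$. The linear part of $\hat V-\tau^2$ is therefore

$$\mathbf V=Y_0+2\nu\varpi'(\Xi+J\mathbf F)+2\nu\langle\psi_t\dot\psi_t\rangle'\mathbf F.$$

Without tildes, the monomials of $R$ with $e+|\beta_2|=1$ thus form the quadratic form

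$$R_2=\nu\big(\Xi'\mathbf F+\tfrac12\mathbf F'J\mathbf F\big)-L_n\mathbf V/(2\tau^2).$$

The other monomials do not contribute to $\hat P_1$. Formula (A.5) with $l=0$ and $l=2$ gives

$$\nu\hat P_1(\mathrm iz,0)=\mathrm iz\,\mathbb ER_2+\frac{(\mathrm iz)^3}{6}\{\operatorname{cum}_3(L_n)+6R_2^\dagger\},$$

where $R_2^\dagger$ is $R_2$ with each sum replaced by its covariance with $L_n$.

In these cumulants, tuples of dates with a gap above $M$ contribute a negligible amount. Also, $f_t$ is within $O(\delta)$ in $L_p$ of a martingale difference. A product of three martingale differences has mean zero unless its latest date is repeated. Put $c_n=\sum_{l=0}^M\langle\psi_t^2\psi_{t-l}\rangle$. Up to $O(M^2\delta)$ and negligible terms, it follows that

$$\operatorname{Var}\mathbf F=\langle f_tf_t'\rangle,\quad\operatorname{Cov}(\Xi,\mathbf F)=\Gamma,\quad\frac{\operatorname{Cov}(Y_0,L_n)}{\nu}=c_n,\quad\frac{\operatorname{cum}_3(L_n)}{\nu}=3c_n-2\langle\psi_t^3\rangle.$$

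To the same accuracy, $\nu^{-1}\operatorname{Cov}(\mathbf V,L_n)=a_n$ and $\nu^{-1}\mathbb ER_2=\tau\mu_n$, while

$$\frac{\operatorname{cum}_3(L_n)+6R_2^\dagger}{\nu}=3c_n-2\langle\psi_t^3\rangle+6\varpi'\Gamma\Pi'+3\varpi'J\varpi-3a_n=\tau^3\varsigma_n.$$

The lagged terms $c_n$ and $\Gamma$ cancel in the last step. Integrating (3) over $(-\infty,\tau x]$ and using $\Sigma_n=\tau^2+O(\delta)$ proves (i).

(ii) Choose $\gamma'$ so that also $\gamma'<3(p-2)/(2p+6)$. Then $\nu+B^3/N\le2N^{1/2-\gamma'}$. The statistic $\hat\chi_n(x)$ is a function of $O(M)$ averages with bounded non-random weights, among them the entries of $\hat H$. Near their population values this function is Lipschitz, with a constant bounded by a power of $M$. Each averaged term is a product of at most three derivatives of $\ell_t$ or $\ell_{t-l}$, with $l\le M$. These derivatives have order at most three and are evaluated at $D_t\hat\alpha$ or $D_{t-l}\hat\alpha$.

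First evaluate the products at $\alpha_n$ and truncate them. They are then bounded by $CB^3$ and are $2M$-dependent. They have bounded variance because $p\ge6$. Apply Bernstein's inequality within residue classes modulo $2M$. Outside a negligible event, all the averages are within $N^\zeta(\nu+B^3/N)$ of their means. The same argument gives $N^{-1}\sum_t|\tilde G_t|^3\le C$. On $\mathcal E$, removing the tildes has a negligible effect on the averages, as in Lemma A.1(i). By (A.2), it changes their means by $O(B^{3-p})=O(B^3/N)$.

Finally, with high probability, moving from $\alpha_n$ to $\hat\alpha$ changes a factor at date $t$ by at most

$$C|\hat\alpha-\alpha_n||G_t|+CB|\hat\alpha-\alpha_n|^2\le C\nu N^{2\zeta}(1+|G_t|).$$

By Hölder's inequality, each average changes by $O(\nu N^{2\zeta})$. For small $\zeta$, we conclude that $\nu|\hat\chi_n(x)-\chi_n(x)|\le N^{-\gamma}$ with high probability. Apply (i) at the points $x+\nu\chi_n(x)\pm N^{-\gamma}$ and expand around $x$. The terms of order $\nu$ cancel, and the remainder is $O(M^2\nu^2)=O(N^{-\gamma})$. ∎

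**Proof of Theorem 4.** Assumptions 1–5 hold with $\xi_t=Y_t$ and $\theta(\cdot)\equiv1$ whenever $Y_t$ is non-degenerate and has $p$ moments. Here $N$ is an integer and $\alpha_n=1$. The estimator is the projection onto $[0,2]$ of

$$\sum_{j=1}^Nj^\kappa Y_{n-N+j}\Big/\sum_{j=1}^Nj^\kappa.$$

(i) The variable $U_n$ lies on a lattice with span of order $N^{-\kappa-1/2}$, and $\mathbb EU_n^2\le C$. By Chebyshev's inequality, half of its mass is carried by $O(N^{\kappa+1/2})$ points. Some point therefore has mass at least $cN^{-\kappa-1/2}$. A single point is a convex set to which the expansion assigns mass zero.

(ii) Let $Y_t-1$ be symmetric, with $\mathbb P(|Y_t-1|>y)=y^{-p}(\log y)^{-2}$ for large $y$. Its $p$th moment is finite. For independent symmetric $Z_j$, Lévy's inequality gives $\mathbb P(\max_j|Z_j|>y)\le2\,\mathbb P(|\sum_jZ_j|>y)$. At least $N/2$ of the weights in $U_n$ exceed $c\nu$, so

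$$\mathbb P(U_n>\log N)\ge cN^{1-p/2}(\log N)^{-p-2}.$$

Any expansion of the form (3) gives this half-line negligible mass. ∎

### A.3 Proofs of results in Section 4

**Proof of Lemma 1.** Let $\bar a=\sup_v\sum_ja_j(v)$. If non-negative numbers satisfy $e_t\le\bar a\max_{1\le j\le q}e_{t-j}+c$ for $t>t_0$, induction gives

$$e_t\le\bar a^{\lfloor(t-t_0)/q\rfloor}\max_{0\le j<q}e_{t_0-j}+\frac{c}{1-\bar a}.\tag{A.6}$$

Applied to $\mathbb E|Y_{n,t}|$, this proves boundedness in $L_1$.

To obtain (1), restart the recursion from $y_0$ at date $t-\lfloor l/2\rfloor$. If that date is not positive, keep the original starting values. Replace each covariate by its conditional expectation given its latest $\lfloor l/2\rfloor$ innovations. The resulting value at date $t$ depends only on $\xi_t,\dots,\xi_{t-l+1}$, and by (A.6) its $L_1$ error decays geometrically in $l$. The conditional expectation in (1) has at most twice this error.

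Next, run the recursion with parameter $\theta(u)$ and covariates $X_t^*$, starting from increasingly remote dates. By (A.6) the values are Cauchy in $L_1$, and their limit $Y_t^*$ is a stationary solution. Apply (A.6) to $\mathbb E|Y_{n,t}-Y_t^*|$ over the latest $l$ dates. For fixed $l$, the forcing term tends to zero as $t\to\infty$ and $t/n\to u$. The upper limit is thus at most $C\bar a^{\lfloor l/q\rfloor}$. Let $l\to\infty$. ∎

**Proof of Corollary 1.** The conditions of Lemma 1 are immediate in Examples 1 and 2. In Example 3 they hold because the increment of a unit-rate Poisson process over an interval has mean equal to its length. Hence $Z_{n,t}=(Y_{n,t},x_{n,t})$ is regular.

*Assumption 2.* In Example 1, Minkowski's inequality and (A.6) bound $Y_{n,t}$ in $L_{2p}$, and $F_{n,t}\le C(1+|Z_{n,t}|^2)$. In the other examples, $|x_{n,t}|/\theta'x_{n,t}\le C$ on $\Theta$. This gives $F_{n,t}\le C(1+\varepsilon_t^2)$ in Example 2 and $F_{n,t}\le C|Z_{n,t}|$ in Example 3. A Poisson variable with mean $y$ has $L_p$ norm at most $y+C(1+\sqrt y)\le(1+\epsilon)y+C_\epsilon$. For small $\epsilon$, (A.6) therefore bounds $Y_{n,t}$ in $L_p$ in Example 3. The bounds pass to the stationary versions by Fatou's lemma.

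*Assumptions 3 and 4(i).* Write $G_{n,t}(\theta)=G(Z_{n,t},\theta)$. On the convex hull of the state space, uniformly in $\theta$,

$$|G(z,\theta)-G(\bar z,\theta)|\le C(1+|z|+|\bar z|)^C|z-\bar z|.$$

This proves Assumption 4(i). Let $Z^{(l)}=\mathbb E[Z_{n,t}\mid\xi_t,\dots,\xi_{t-l+1}]$. By regularity and Markov's inequality, there is $\rho_1<1$ such that

$$\mathbb P\{|G(Z_{n,t},\theta)-G(Z^{(l)},\theta)|>C\rho_1^l\}\le C\rho_1^l.$$

Project $G(Z^{(l)},\theta)$ onto the ball of radius $\rho_1^{-l/2}$. Its $L_1$ distance from $G_{n,t}(\theta)$ is then at most $C\rho_1^{l/2}+\mathbb E[F_{n,t};\,F_{n,t}>\rho_1^{-l/2}]$. This decays geometrically, which proves (1).

*Assumptions 4(ii)–(iii) and 5.* Put $y=\theta'x_t^*$, $y_0=\theta(u)'x_t^*$ and $\varphi(x)=x-1-\log x$. In the three examples, $\mathbb E[\ell_t^*(\theta(u))-\ell_t^*(\theta)]$ equals

$$\mathbb E(y-y_0)^2,\qquad\mathbb E\varphi(y_0/y),\qquad\mathbb E[y_0\varphi(y/y_0)],$$

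respectively. By linear independence, each is positive for $\theta\ne\theta(u)$. The scores at the true parameter are martingale differences, so Assumption 5 holds and $\Lambda(u)=\Omega(u)$. Finally, $H(u)$ and $\Omega(u)$ are non-zero multiples of $\mathbb E[x_t^*x_t^{*\prime}/y_0^j]$, with $j=0,2,1$ in the three examples. These matrices are positive definite. ∎
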